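# Upper and Lower Bounds on the Sender's Memory in Black-Box Steganography

Claude

*Autonomous unpublished manuscript*

## Abstract

We study black-box steganography when the receiver must decode each document from the key alone, and ask how much the sender has to remember. Suppose that $n$ documents, each hiding $w$ bits with error at most $1/32$, are sent under one key on channels of min-entropy $h$, with histories chosen by the adversary.

On the negative side, consider a sender with $\mu$ bits of private state, where $\mu+1$ is at most a small constant times $\min(n,2^h)$. We prove that it either draws $\Omega(2^w n/(\mu+1))$ samples per document or is detected with advantage $\Omega(\min(1,n^22^{w-h}))$. The bound is unconditional, holds for every alphabet of size at least $2^{h+1}$, and extends to receivers that decode packets of several documents.

On the positive side, assuming pseudorandom functions with security parameter $\kappa$, we construct a stegosystem with negligible insecurity that meets this tradeoff within a logarithmic factor. This requires a state of $\Omega(\kappa)$ entries and $n$ at most a small constant times $2^{h-w}$. The latter restriction is necessary up to the constant. With $2^w$ samples per document, the sender stores $O(n+\kappa)$ entries, where the construction of Dedić, Itkis, Reyzin and Russell stores about $n2^w$. We also lower the statistical insecurity bound of their fully stateless construction from $O(n^22^{2w-h})$ to $5n^22^{w-h}$, the order given by our lower bound.

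## 1 Introduction

A stegosystem hides a message, the *hiddentext*, in traffic that an observer cannot tell from ordinary conversation. Hopper, Langford and von Ahn [HLvA02] made this requirement precise for computationally bounded observers. Dedić, Itkis, Reyzin and Russell [DIRR09] determined its cost for a sender who can only sample ordinary conversation: hiding $w$ bits in each document takes $\Theta(2^w)$ samples per document.

Their construction STF attains this cost with negligible insecurity, but both parties must keep a counter, and a single lost document puts them out of step. They give two general ways to free the receiver from the counter. The construction STL keeps no state at all, and pays with insecurity that grows quadratically in the number of documents. A variant of STF [DIRR09, Section 4.1] keeps insecurity negligible, but its sender stores every sample it has ever drawn, possibly in a Bloom filter.

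We determine how much of this storage is needed. Roughly, whatever the sender does not remember, it has to transmit. A sender who can remember only a $1/L$ fraction of its work pays as if each document carried $\log L$ additional bits.

### 1.1 Model

Ordinary conversation is described by a *channel*, which assigns a distribution of next documents to each history. The sender can draw from these distributions through an oracle. The adversary, or *warden*, submits hiddentexts and histories, and must decide whether the replies come from the sender or from the channel.

The sender answers $n$ requests under one key. Each answer is a *packet* of $b$ documents carrying $bw$ hiddentext bits. The main case is $b=1$. Larger $b$ covers schemes that spread a nonce or a sequence number over several documents.

### 1.2 Desirable Characteristics of a Stegosystem

**Stateless receiver.** The receiver sees the key and one packet. It does not know the history or the packet's position, so losing or reordering other packets has no effect on it.

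**Economical sender.** We count the expected number $q$ of samples per document and the number $\mu$ of bits kept between packets. The sender gets the packet number for free.

**Secure beyond the birthday bound.** Documents with the same hiddentext come from a $2^{-w}$ fraction of the alphabet. Unless the sender takes precautions, they begin to repeat after about $2^{(h-w)/2}$ documents, earlier than ordinary documents would. We would like a key to last longer than that.

### 1.3 Our Contributions

- **A lower bound (Theorem 1).** Suppose that the error per packet is at most $1/32$, the alphabet has at least $2^{h+1}$ documents, and $\mu+1$ is at most a small constant times $\min(n,2^{b(h+1)})$. Then either the insecurity is $\Omega(\min(1,n^22^{-b(h+1-w)}))$, or
$$q=\Omega\Big(2^w\big(n/(\mu+1)\big)^{1/b}\Big).$$
The sender may have unlimited time and an arbitrarily long key. The wardens use only the sampling oracle.

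- **A construction STP with private state (Theorem 2).** Assuming pseudorandom functions, its insecurity is negligible on every channel. For a constant error rate and sufficient min-entropy, it matches the lower bound on $q$ within a factor $O((w+\log bn)^{1/b})$ whenever its state has $\Omega(b\kappa)$ entries. It matches within a constant factor when $\mu=0$.

- **A tight analysis of STL (Theorem 3).** Its insecurity is at most $5n^22^{w-h}$ plus that of the pseudorandom function.

The table summarizes the case $b=1$, omitting negligible terms. The last row is for a constant error rate and $n$ at most a small constant times $2^{h-w}/(1+\kappa L/n)$.

| Stegosystem | Samples per document | Sender's state | Insecurity |
|---|---|---|---|
| STL, as analyzed in [DIRR09] | $2^w$ | none | $O(n^22^{2w-h})$ |
| STL, Theorem 3 | $2^w$ | none | $5n^22^{w-h}$ |
| [DIRR09, Section 4.1] | $2^w$ | about $n2^w$ entries | negligible |
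| STP, one epoch | $2^w$ | $O(n+\kappa)$ entries | negligible |
| STP, $L$ epochs | $O(L2^w)$ | $O(n/L+\kappa)$ entries | negligible |

For single documents, and within the ranges above, the results exhibit a threshold. While $q(\mu+1)$ is below a constant times $n2^w$, no reliable sender improves on the insecurity bound of STL by more than a constant factor. At a logarithmic factor above that point, insecurity can be made negligible.

### 1.4 Related Work

**Constructions.** Rejection sampling against a pseudorandom function goes back to [HLvA02]. Its stateless analysis is due to Reyzin and Russell [RR03] and to [DIRR09]. The variant in [DIRR09, Section 4.1], our closest predecessor, flips a fresh coin whenever a sample repeats. STP in effect flips that coin in advance, and makes a record only when the old or the new coin says "accept."

Hopper's NoState [Hop04] gives up rate to avoid shared state. Christ and Gunn [CG24] obtain stateless robust steganography from long pseudorandom codewords. Letting the receiver try every counter value is a familiar device, and Kuditipudi et al. [KTHL24] search over key offsets in a similar way.

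**Bounds on Samples and State.** The sample bounds of [Hop04, DIRR09] do not involve memory. Wu et al. [WCH+24] show that watermarks become biased when a watermark key is reused. Arnon et al. [ABL+26] give computational limitations for sequential samplers with small private state, including consequences for public-key steganography; their samplers can reread all earlier output. Jaeger and Tessaro [JT19] and Dinur [Din20] study birthday bounds when the *distinguisher* has little memory. We know of no earlier tradeoff between a stegoencoder's samples and its state.

Our proof cuts the computation into epochs, as Borodin and Cook [BC82] do. Lemma 2 is the density-restoring partition of Göös, Pitassi and Watson [GPW17], adapted to our setting; see also [GLM+16, CDGS18]. From [DIRR09] we take random flat channels, the count of cheap encodings, and the idea that a secure sender seldom outputs an unsampled document.

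## 2 Definitions

### 2.1 Steganography

Logarithms are to base 2, and $[N]=\{1,\dots,N\}$.

**The Channel.** A channel on an alphabet $\Sigma$ maps each history $\mathcal H\in\Sigma^*$ to a distribution $D_{\mathcal H}$ on $\Sigma$. A history is *legal* if the channel can produce it. The channel has min-entropy at least $h$ if, after every legal history, each document has probability at most $2^{-h}$. The oracle $M(\mathcal H)$ returns a fresh sample of $D_{\mathcal H}$.

**Definition 1.** A *stegosystem with a stateless receiver* has parameters $n,b,w,\mu$, where $bw$ is a positive integer, and three components.

1. A key $K$ is drawn from a distribution that does not depend on the channel.
2. A randomized encoder $SE^M$, which halts with probability one, takes $K$, a packet number $i\in[n]$, a hiddentext $m\in\{0,1\}^{bw}$, a history, and a state in $\{0,1\}^\mu$. It returns a packet in $\Sigma^b$ and the next state. The initial state is $0^\mu$.
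3. A deterministic decoder $SD$ maps $K$ and a packet to a hiddentext.

A randomized decoder gains nothing here, since its coins can be appended to the key. The general definition in [DIRR09] also hands the history to the decoder. We withhold it because its length would serve as a counter. Neither STF nor STL uses it in decoding.

**The Adversary.** A warden has access to $M$ and adaptively makes up to $n$ requests, each consisting of a hiddentext and a legal history. The requests are answered either all by the encoder, or all by drawing $b$ successive documents from the channel after the given history. The warden then outputs a bit. Its *advantage* is the absolute difference between its probabilities of outputting 1 in the two cases.

**Security, Reliability and Cost.** Fix a channel and a class of wardens. The *insecurity* is the largest advantage of a warden in the class. The *unreliability* is at most $\rho$ if, for every such warden and every $i$, the $i$th packet is decoded incorrectly with probability at most $\rho$. The *sample cost* is at most $q$ if, for every such warden and every $i$, producing the $i$th packet takes at most $bq$ oracle calls in expectation.

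### 2.2 Pseudorandom Functions

As in [DIRR09], the constructions use a pseudorandom function with a $\kappa$-bit key that is secure against algorithms with access to $M$. We write $\delta$ for its insecurity against algorithms that run a warden from the class together with the encoder and the decoder. The lower bound uses no computational assumption.

## 3 The Lower Bound

Suppose that $b=1$ and the warden keeps requesting the same hiddentext. Nearly all outputs lie in one decoding class, so the sender must steer away from its earlier outputs. Over a stretch of about $\mu$ documents it can do so by remembering them. Across stretches, it would seem to have no option but to reserve a different part of the class for each stretch. There are about $n/\mu$ stretches, so finding a document in the right part should take $2^wn/\mu$ samples.

The proof has three steps. A secure sender mostly outputs documents that it sampled recently. Conditioning on its state makes different stretches independent while leaving most samples well spread. Finally, independent and well-spread subsets of a small set collide.

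Throughout Sections 3.1–3.4, $H=2^h\ge2$ is an integer, $\Sigma$ contains a subset identified with $\Sigma_0=[H]\times\{0,1\}$, and
$$U=|\Sigma_0|^b=(2H)^b.$$
We divide $n=LB$ packets into $L$ *epochs* of $B$ consecutive packets.

We use the following experiment. Choose independent uniformly random functions $f_1,f_2,\ldots:[H]\to\{0,1\}$, of which only finitely many will matter to the warden. After any history of length $t-1$, the channel distribution $D_t$ is uniform on
$$\{(x,f_t(x)):x\in[H]\}.$$
Every such channel has min-entropy exactly $h$. The warden samples $z_t\leftarrow D_t$ for $t\le nb$, and chooses one uniformly random hiddentext $m$. Its $i$th request is $(m,z_1\cdots z_{(i-1)b})$. Thus packet $i$ occupies *positions* $(i-1)b+1,\dots,ib$.

If the channel answers the requests, then, averaged over $f=(f_t)$, the packets are independent and uniform on $\Sigma_0^b$.

### 3.1 Secure Senders Seldom Guess

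Call a packet *valid* if each of its documents lies in the support of the distribution for its position. Call it a *guess* if one of its documents was not returned by the oracle for that position, during the current epoch, before the packet was output. In particular, a document retrieved from an earlier epoch counts as a guess. The first lemma says that the state accounts for only $O(\mu)$ guesses per epoch.

**Lemma 1.** *In each epoch, the expected number of guesses is at most $2\mu$ plus three times the expected number of invalid packets.*

*Proof.* Fix $K$ and $m$. For each $\sigma\in\{0,1\}^\mu$, run the epoch from state $\sigma$, using the same $f$, the same $z$ and the same randomness for the epoch. Let $V_\sigma$ and $V'_\sigma$ count the valid and the invalid guesses in this run.

Consider the moment at which a guess is output. Condition on everything the encoder has seen in this run, and on $f_t$ for all positions $t$ of earlier packets. Take a document of the packet that was not returned for its position $t$. If it lies outside $\Sigma_0$, or its first coordinate was returned with the opposite bit, then the packet is invalid. Otherwise the value of $f_t$ at its first coordinate is still an unbiased bit, because the histories supplied so far end before position $t$. In either case the packet is valid with conditional probability at most $1/2$.

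Multiplying by $3/2$ for each valid guess and by $1/2$ for each invalid guess therefore gives a supermartingale. Hence
$$\mathbb E\big[(3/2)^{V_\sigma}2^{-V'_\sigma}\big]\le1.$$
The actual run is one of these $2^\mu$ runs, so its counts satisfy $\mathbb E[(3/2)^V2^{-V'}]\le2^\mu$. Jensen's inequality gives $\log(3/2)\,\mathbb E V\le\mu+\mathbb E V'$. Since $\log(3/2)>1/2$, we obtain $\mathbb E[V+V']\le2\mu+3\,\mathbb E V'$. ∎

### 3.2 Conditioning on the State Leaves Most Samples Spread

The state at the end of an epoch can depend on all the samples drawn in it. After revealing a little more, we can confine the serious effects of this dependence to about $\mu$ samples.

**Lemma 2.** *Let $X$ be uniform on $[H]^d$, and let $\sigma\in\{0,1\}^\mu$ be jointly distributed with $X$. There is a function $\tau$ of $(X,\sigma)$, which determines $\sigma$ and a set $I(\tau)\subseteq[d]$, such that $\mathbb E|I(\tau)|\le\mu+1$ and*
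$$\Pr[X_J=x\mid\tau]\le(2/H)^{|J|}\qquad\text{for all }J\subseteq[d]\setminus I(\tau)\text{ and }x\in[H]^J.$$

*Proof.* For each value of $\sigma$, start with the event $E$ that $\sigma$ takes this value. While $\Pr[E]>0$, choose a maximal set $I$ for which some $y$ satisfies
$$\Pr[X_I=y\mid E]\ge(2/H)^{|I|}.$$
The empty set qualifies, so such a set exists. Declare $E\cap\{X_I=y\}$ to be a piece with set $I$, and remove it from $E$. This process ends because $(X,\sigma)$ has finitely many values. Let $\tau$ name the piece containing $(X,\sigma)$.

If the required inequality failed on a piece for some $J$, then $I\cup J$ would also have qualified, contradicting maximality.

When a piece with set $I$ is chosen, we have $(2/H)^{|I|}\Pr[E]\le\Pr[X_I=y]=H^{-|I|}$, so $\Pr[E]\le2^{-|I|}$. For a fixed value of $\sigma$, all pieces with $|I|\ge k$ lie inside the event $E$ that remained when the first of them was chosen. Their total probability is thus at most $2^{-k}$. Therefore
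$$\mathbb E|I(\tau)|\le\sum_{k\ge1}\min(1,2^{\mu-k})=\mu+1.\qquad∎$$

### 3.3 Independent Epochs Collide

Next we need a birthday bound for independent sets whose elements may be correlated within each set. We subsample the sets so that the expected number of collisions is small, which lets us keep the leading constant. That constant matters when $bw=1$.

**Lemma 3.** *Let $Y_1,\dots,Y_L$ be independent random subsets of a finite set $A$, each of size at most $B$, and let $n=LB$. Let $\lambda>0$ and $\eta\le\lambda$, and suppose that*
$$\Pr[s\in Y_a]\le\eta,\qquad\Pr[s,s'\in Y_a]\le\eta^2$$
*for all $a$ and all $s\ne s'$. Retain each element of each set independently with probability $p$, where $u=p^2n\lambda\le2^{-10}$. Then some element is retained in two different sets with probability at least*
$$\frac{p^2}{2}\Big((2\lambda-\eta)\sum_a\mathbb E|Y_a|-\lambda^2|A|\Big)-\frac u{16}.$$

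*Proof.* Put $\pi_a(s)=\Pr[s\in Y_a]$ and $P(s)=\sum_a\pi_a(s)$, so that $\sum_sP(s)\le n$. We may discard the elements with $P(s)=0$.

Lowering retention probabilities only makes a collision less likely. So retain $s$, independently in each set, with probability
$$\theta(s)=p\min\big(1,\sqrt{2\lambda/P(s)}\big),$$
and call the resulting sets $V_a$. Write $\alpha(s)=\theta(s)P(s)=\sum_a\Pr[s\in V_a]$. Then
$$\theta(s)\alpha(s)=p^2\min(P(s),2\lambda)\le2\lambda p^2,\qquad\sum_s\alpha(s)^2\le2u.\tag{1}$$

Let $Z$ count the triples $(s,a,a')$ with $a<a'$ and $s\in V_a\cap V_{a'}$. By independence,
$$\mathbb EZ=\frac12\sum_s\Big(\alpha(s)^2-\theta(s)^2\sum_a\pi_a(s)^2\Big).$$
In particular $\mathbb EZ\le u$. Using $P\min(P,2\lambda)\ge2\lambda P-\lambda^2$ and $\sum_a\pi_a(s)^2\le\eta P(s)$, we also get
$$\mathbb EZ\ge\frac{p^2}2\Big((2\lambda-\eta)\sum_sP(s)-\lambda^2|A|\Big).\tag{2}$$

To bound $\mathbb E[Z(Z-1)]$, classify ordered pairs of distinct triples by how many set indices they share.

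*No shared index.* By independence, these contribute at most $(\mathbb EZ)^2\le u^2$.

*Two shared indices.* The two elements must differ. The contribution is
$$\sum_{a<a'}\sum_{s\ne s'}\Pr[s,s'\in V_a]\Pr[s,s'\in V_{a'}]\le\frac{L^2}2\cdot p^2\eta^2\cdot p^2B^2\le\frac{u^2}2.$$

*One shared index.* The contribution is at most
$$\sum_a\sum_{s,s'}\Pr[s,s'\in V_a]\,\alpha(s)\alpha(s').$$
By (1), the terms with $s=s'$ total $\sum_s\alpha(s)^3\le(2u)^{3/2}$. For $s\ne s'$ we have $\Pr[s,s'\in V_a]=\theta(s)\theta(s')\Pr[s,s'\in Y_a]$. So, again by (1), those terms total at most $LB^2(2\lambda p^2)^2\le4u^2$.

Altogether, since $u\le2^{-10}$,
$$\mathbb E\binom Z2\le\frac{11}4u^2+\sqrt2\,u^{3/2}\le\frac u{16}.$$
The lemma follows from (2) and $\Pr[Z\ge1]\ge\mathbb EZ-\mathbb E\binom Z2$. ∎

### 3.4 The Tradeoff Between Samples and State

We now combine the three lemmas. The constants have not been optimized.

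**Theorem 1.** *Let $H=2^h\ge2$ be an integer, let $|\Sigma|\ge2H$, and put $U=(2H)^b$. Consider a stegosystem with a stateless receiver whose parameters satisfy $128(\mu+1)\le\min(n,U/64)$. Suppose that, on every channel of min-entropy $h$, it has sample cost at most $q$, unreliability at most $1/32$, and insecurity at most*
$$\epsilon<2^{-18}\min\big(1,\;n^22^{bw}/U\big).$$
*Then*
$$q\ge2^{-22}\,2^w\Big(\frac n{\mu+1}\Big)^{1/b}.$$
*It suffices that the hypotheses hold for three wardens that know only the parameters and run in time polynomial in $n$, $b$, $H$ and the lengths of a document and a hiddentext.*

*Proof.* Let $B=128(\mu+1)$ and $L=\lfloor n/B\rfloor$. Use only the first $LB\ge n/2$ packets, and from now on write $n$ for $LB$. Put
$$\lambda=n2^{bw}/U.$$
Then $\epsilon<2^{-16}\min(1,n\lambda)$, and it suffices to prove $q\ge2^{-14}2^wL^{1/b}$. Suppose this inequality fails.

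All three wardens make the requests of the experiment above. Their advantages are at most $\epsilon$ for every $f$, and hence also on average over $f$.

**Invalid and repeated packets are rare.** The first warden picks a random packet and draws $\lceil H\ln(1024b)\rceil$ samples for each of its positions. It outputs 1 if some document of the packet does not appear among the samples for its position. When the channel answers, this has probability at most $2^{-10}$. An invalid packet always triggers it. So the expected fraction of invalid packets from the encoder is at most $\epsilon+2^{-10}$.

The second warden picks a random packet and outputs 1 if it equals an earlier packet of the same epoch. When the channel answers, this has probability at most $B/U\le1/64$. So the expected fraction of such repeats from the encoder is at most $\epsilon+1/64$.

**Making the epochs independent.** Let $N=\lfloor64bq\rfloor$. For each position $t$, draw in advance the first $N$ answers to the encoder's queries for $D_t$ *during the epoch containing $t$*. Record their first coordinates as $X_{t,1},\dots,X_{t,N}\in[H]$. Let $X^{(a)}$ be the array of these entries over all positions of epoch $a$.

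Let $\xi_a$ consist of $X^{(a)}$, the encoder's coins in epoch $a$, and the randomness for all its other oracle calls in that epoch. Given $(f,K,m,z)$, the $\xi_a$ are independent and each $X^{(a)}$ is uniform. The course of epoch $a$, including its final state $\sigma_a$, is determined by $\sigma_{a-1}$ and $\xi_a$.

For each fixed $(f,K,m,z,\sigma_{a-1})$, apply Lemma 2 to $(X^{(a)},\sigma_a)$. This gives a variable $\tau_a$ and a set $I_a$ of array entries. Let
$$\Gamma=(f,K,m,z,\tau_1,\dots,\tau_L).$$
Since $\tau_{a-1}$ determines $\sigma_{a-1}$, fixing $\Gamma$ imposes a separate condition on each $\xi_a$. Conditioned on $\Gamma$, the epochs are therefore independent, and the entries of $X^{(a)}$ outside $I_a$ obey the bound of Lemma 2.

**Most packets are good.** Call a packet of epoch $a$ *good* if none of the following failures occurs.

| Failure | Expected fraction, at most |
|---|---|
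| It does not decode to $m$ | $1/32$ |
| It repeats an earlier packet of its epoch | $\epsilon+1/64$ |
| It is a guess | $2\mu/B+3(\epsilon+2^{-10})$ |
| Its positions receive more than $64bq$ queries during its epoch | $1/64$ |
| An entry $X_{t,k}$ for one of its positions lies in $I_a$ | $(\mu+1)/B$ |

The third line is Lemma 1. The fourth holds because the encoder makes at most $nbq$ queries in expectation, each concerning at most one packet. The fifth is Lemma 2.

These fractions sum to at most $3/32$. Let $Y_a$ be the set of good packets of epoch $a$, and let
$$A=\{s\in\Sigma_0^b:SD(K,s)=m\}.$$
Then $Y_a\subseteq A$. The good packets within an epoch are distinct and $m$ is uniform, so
$$\sum_a\mathbb E|Y_a|\ge\tfrac{29}{32}n,\qquad\mathbb E|A|\le U2^{-bw}=n/\lambda.\tag{3}$$

**Good packets are spread.** Condition on $\Gamma$. Suppose that a good packet has positions $t_1,\dots,t_b$ and value $s$. Then the first coordinates of its documents are $X_{t_1,k_1},\dots,X_{t_b,k_b}$, for some positive integers with $k_1+\dots+k_b\le N$. None of these entries lies in $I_a$.

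There are $\binom Nb\le(64eq)^b$ such tuples of integers. A union bound over the tuples and the $B$ packets gives
$$\Pr[s\in Y_a\mid\Gamma]\le B(64eq)^b(2/H)^b=\frac{B(256eq)^b}{U}=:\eta.$$
Two distinct elements of $Y_a$ come from different packets, and so involve disjoint array entries. The same argument gives $\Pr[s,s'\in Y_a\mid\Gamma]\le\eta^2$ for $s\ne s'$. Since $256e<2^{10}$, our supposition on $q$ implies $\eta\le\lambda/16$.

**Completing the proof.** Let $p\le1$ be the largest power of two for which $u=p^2n\lambda\le2^{-10}$. Then $u\ge\min(2^{-12},n\lambda)$. The third warden retains each packet independently with probability $p$, and outputs 1 if two retained packets are equal.

When the channel answers, it outputs 1 with probability at most
$$\frac{p^2n^2}{2U}=\frac{u}{2\cdot2^{bw}}\le\frac u4.$$
When the encoder answers, apply Lemma 3 conditioned on $\Gamma$, and then average using (3). The warden outputs 1 with probability at least
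$$\frac u2\Big(\frac{31}{16}\cdot\frac{29}{32}-1\Big)-\frac u{16}\ge\frac{5u}{16}.$$
Its advantage is thus at least $u/16\ge2^{-16}\min(1,n\lambda)>\epsilon$, a contradiction. ∎

### 3.5 A Limit on the Lifetime of a Key

For single documents there is also a point beyond which neither samples nor state can help.

**Proposition 1.** *Let $b=1$, let $1\le w\le h$ be integers, and suppose that $|\Sigma|\ge2^h$ and $n\ge2^{h-w+1}$. There are a channel of min-entropy $h$ and a warden for which every stegosystem with a stateless receiver has insecurity and unreliability summing to more than $1/8$.*

*Proof.* Let the channel be uniform on a fixed set $D$ of $H=2^h$ documents after every history. Put $n_0=2^{h-w+1}\le H$. The warden requests one random hiddentext $m$ a total of $n_0$ times. It picks a random reply, and outputs 1 if that reply lies in $D$ and differs from all earlier replies.

When the channel answers, this has probability
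$$\frac1{n_0}\sum_{i=1}^{n_0}(1-1/H)^{i-1}\ge\frac1H\sum_{i=1}^{H}(1-1/H)^{i-1}\ge1-1/e.$$
On average at most $H2^{-w}=n_0/2$ elements of $D$ decode to $m$. So an encoder with unreliability $\rho$ makes the warden output 1 with probability at most $1/2+\rho$. Finally, $1/2-1/e>1/8$. ∎

**Discussion.** Theorem 1 uses the warden's freedom to supply histories unrelated to the earlier stegotexts, as the model of [DIRR09] allows. It says nothing about a sender who is guaranteed to find all its earlier output in the history and may reread it. Such a sender already has linear storage.

The wardens' dependence on $H$ is mild. If $\gamma=\min(1,n^22^{bw}/U)$, then $H\le2^wn^2/\gamma$. Their running time is therefore polynomial in $2^w$, the length of the conversation, and the inverse of the advantage they achieve.

## 4 The Construction STP

Give every document a pseudorandom label, and sample until the label equals a target $v$. Each comparison reveals something about a label, which can bias later outputs. Replacing every examined label would remove the bias, but would require a record of every sample.

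It is enough to refresh only what the comparison revealed. Draw a fresh label $v'$, and overwrite the old label with it only if *one of the two equals $v$*. We will see that the resulting label is uniform whatever the outcome of the comparison. Yet only about two labels are overwritten per output document.

To reduce the state further, the sender uses an independent labeling in each epoch, and erases its records when the epoch ends. The receiver recognizes the epoch from check bits in the labels.

Let $w\ge1$ be an integer and $n=LB$. The other parameters are the number $r\ge0$ of check bits and a fingerprint length $c$. Put
$$Q=2^{w+r},\qquad C=5B+16\kappa.$$
By domain separation, the key specifies pseudorandom functions
$$G:\Sigma\to\{0,1\}^c,\qquad F:[L]\times[b]\times\{0,1\}^c\to\{0,1\}^{w+r}.$$
The state consists of lists $T_1,\dots,T_b$, each with at most $C$ entries.

```
Procedure STP.SE(K, i, m_1...m_b, history, T_1...T_b):     // |m_j| = w
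  a <- ceiling(i/B)
  if packet i is the first of epoch a: empty every T_j
  for j <- 1 to b:
      v <- m_j || 0^r
      repeat at most κQ times:
          s <- M(history);  x <- G(s)
          label <- the label in the last entry (x, .) of T_j,
                   or F(a, j, x) if there is no such entry
          v' <- a uniformly random string of w+r bits
          if (label = v or v' = v) and |T_j| < C:
              append (x, v') to T_j
      until label = v
      s_j <- s;  history <- history || s_j
  output s_1...s_b

Procedure STP.SD(K, s_1...s_b):
  find the least a such that F(a, j, G(s_j)) ends in 0^r for every j
  output the first w bits of each of these b labels
  (if there is no such a, output zeros)
```

**Theorem 2.** *Let $\nu=\delta+2bLe^{-\kappa}$. The stegosystem STP keeps at most $bC(c+w+r+1)$ bits of state, and none if $B=1$. On every channel it has insecurity at most $\nu$ and sample cost at most $Q(1+\kappa\nu)$. If the channel has min-entropy at least $h$, the unreliability is at most*
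$$bBQ2^{-h}+(L-1)\big(2^{-r}+C2^{-h}\big)^b+bnQ2^{-c}+be^{-\kappa}+\nu.$$

*Proof.* The bound on the state allows one extra bit per entry to mark whether it is in use. When $B=1$, the lists need not survive between packets.

Consider the *ideal process*, in which $F$ and $G$ are random functions and the lists have unlimited capacity. Each pair $(a,j)$ has a table of *current labels*, indexed by fingerprints. It starts as $F(a,j,\cdot)$ and is changed by each appended entry, which we call a *write*. For the analysis, a table keeps its final contents after its epoch ends.

Call a draw a *hit* if its label equals the target. The *transcript* consists of the warden's coins and oracle answers, its requests, all the encoder's draws, and the bits saying which draws were hits.

**Claim 1.** *Fix a set $\Pi$ of pairs $(a,j)$. Let the view consist of $G$, the transcript so far, and all initial labels and all coins $v'$ belonging to pairs outside $\Pi$. After every step, conditioned on the view, the current labels belonging to $\Pi$ are independent and uniform. Each draw for a pair in $\Pi$ is a hit with probability $1/Q$, independently of the preceding view and of the document drawn.*

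*Proof.* The statement about labels holds initially. Steps of the warden, and steps for pairs outside $\Pi$, neither read nor change these labels.

In a step for a pair in $\Pi$, the oracle's answer is independent of the labels given the view. It selects one label, which equals $v$ with probability $1/Q$. After a hit, this label is replaced by a uniform one. After a miss, it is uniform on the $Q-1$ other values, and it is changed to $v$ with probability $1/Q$. Each of the other values then has probability
$$\frac{1-1/Q}{Q-1}=\frac1Q.$$
In both cases the new label is uniform, and the remaining labels are unaffected. ∎

**Security and cost.** Take $\Pi$ to be all pairs. By Claim 1, the hit bits are independent coins of bias $1/Q$, and the transcript is independent of $G$. Within a loop, the index of the output depends only on the hit bits, even if the loop reaches its cutoff.

Each output therefore has exactly the channel's distribution, conditioned on the view before the loop and on the rejected draws within it. So the ideal process is perfectly secure, and its sample cost is at most $Q$.

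Say that a list *overflows* if it receives more than $C$ writes in an epoch. Let $y=2B+8\kappa$. If a pair $(a,j)$ uses more than $yQ$ draws, then its first $yQ$ draws include fewer than $B\le y/2$ hits. By the Chernoff bound, this has probability at most $e^{-y/8}$. The probability that $v'=v$ more than $2y$ times in the first $yQ$ draws is at most $e^{-y/3}$. Outside these two events there are at most $B+2y=C$ writes. Hence some list overflows with probability at most $2bLe^{-\kappa}$.

With random $F$ and $G$, the real process agrees with the ideal one until an overflow. Passing to pseudorandom functions costs a further $\delta$. This proves the insecurity bound. It also proves the cost bound, because a document never takes more than $\kappa Q$ draws.

**Reliability.** Work in the ideal process, and fix a packet $s_1\dots s_b$ of epoch $a$. Consider three events.

1. One of its loops ends without a hit. This has probability at most $be^{-\kappa}$.
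2. For some $j$, an earlier draw $s\ne s_j$, made for index $j$ in any epoch, has $G(s)=G(s_j)$. The transcript is independent of $G$, and each index has at most $nQ$ draws in expectation. So this has probability at most $bnQ2^{-c}$.
3. Some $s_j$ equals an earlier draw for the pair $(a,j)$. Given those draws, $s_j$ has the channel's distribution. So this has probability at most $bBQ2^{-h}$.

If none of these occurs, then $F(a,j,G(s_j))=m_j\|0^r$ for every $j$. The decoder can then err only if an earlier epoch $a'$ passes its check.

Fix $a'<a$, and let $Z_j$ be the set of documents at which the first $C$ writes for $(a',j)$ were made. Assume that there is no overflow and that event 2 does not occur. If $s_j\notin Z_j$, then $F(a',j,G(s_j))$ equals the *final* label of $G(s_j)$ in the table for $(a',j)$. So if $a'$ passes, there is a set $J\subseteq[b]$ such that

- $s_j\in Z_j$ for every $j\in J$, and
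- for every $j\notin J$, the final label of $G(s_j)$ for $(a',j)$ ends in $0^r$.

Apply Claim 1 with $\Pi$ consisting of the pairs of epoch $a$. The view before the packet determines the sets $Z_j$, and given that view the packet is drawn from the channel. Thus the first condition has probability at most $(C2^{-h})^{|J|}$.

Next apply Claim 1 with $\Pi=\{(a',j):j\notin J\}$. The view after the packet determines whether the first condition holds. Given that view, the second condition has probability $2^{-r(b-|J|)}$.

Summing over $J$ gives $(2^{-r}+C2^{-h})^b$. Summing over $a'$, and adding $\nu$ for overflow and pseudorandomness, completes the proof. ∎

### 4.1 Choosing the Parameters

In this subsection we omit the terms $\nu$, $\kappa\nu$ and $be^{-\kappa}$.

**One epoch.** Take $b=L=1$, $r=0$ and $c=\lceil h\rceil$, with $w\le h$. The sample cost is $2^w$, the error per document is at most $2n2^{w-h}$, and the state has $O(n+\kappa)$ entries of $O(h)$ bits. The probability of any error in the whole conversation is $O(n^22^{w-h})$. This is the order stated in [DIRR09, Section 4.1] for a sender who records about $n2^w$ samples.

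**Several epochs.** For $0<\rho<1$, take
$$r=1+\Big\lceil\frac{\log(L/\rho)}b\Big\rceil,\qquad c=\Big\lceil\log\frac{bnQ}\rho\Big\rceil,$$
and suppose that $2^h\ge bCQ/\rho$. Then $C2^{-h}\le2^{-r}$, and each of the first three error terms in Theorem 2 is at most $\rho$. The unreliability is at most $3\rho$, and
$$q\le4\cdot2^w(L/\rho)^{1/b}.$$

Now fix $\rho=1/128$. If $B\ge\kappa$, the state has $\mu=O(bB(w+\log bn))$ bits. Since $L=n/B$ and $b^{1/b}<2$,
$$q=O\bigg(2^w\Big(\frac{n(w+\log bn)}{\mu}\Big)^{1/b}\bigg).$$
This exceeds the bound of Theorem 1 by a factor $O((w+\log bn)^{1/b})$. If instead $B=1$, then $\mu=0$ and $q=O(2^wn^{1/b})$, which matches Theorem 1 up to a constant.

For $b=1$ and $B\ge\kappa$, the entropy condition holds whenever $n\le\rho^22^{h-w}/84$. By Proposition 1, this range of $n$ is optimal up to a constant factor.

We do not know whether the logarithmic gap can be closed, or whether the factor $\rho^{-1/b}$ is necessary when $L>1$ and $\rho$ tends to zero.

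## 5 The Stateless Construction STL

To send $m\in\{0,1\}^w$, the construction STL of [DIRR09] draws documents until $F(s)=m$ or until it has drawn $k$ of them, and outputs the last one. The receiver computes $F(s)$.

The analysis in [DIRR09] charges for every repeated sample, and obtains $O(n^22^{2w-h}+ne^{-k/2^w})+\delta$. Comparing STL with our ideal process shows that only repetitions of overwritten documents need to be charged.

**Theorem 3.** *For all integers $w,k\ge1$ and every channel of min-entropy at least $h$, the insecurity of STL over $n$ documents is at most $5n^22^{w-h}+\delta$.*

*Proof.* Replace $F$ by a random function, at a cost of $\delta$. Consider the ideal process of Section 4 with $b=L=1$, $r=0$, cutoff $k$, and $G$ the identity. Here $Q=2^w$. Claim 1 holds for any fixed $G$ and any cutoff, so this process is perfectly secure.

Run it alongside STL, with the same $F$, the same warden coins and the same oracle answers. The two agree until the encoder draws a document at which a write has already been made. Let $N$ and $\omega$ be the total numbers of draws and writes in the ideal process. Given the entire past, a draw equals any particular document with probability at most $2^{-h}$. So the runs diverge with probability at most $2^{-h}\mathbb E[N\omega]$.

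The variable $N$ is dominated by a sum of $n$ independent geometric variables of mean $Q$. Hence $\mathbb EN\le nQ$ and $\|N\|_2\le\sqrt2\,nQ$.

Let $R$ count the draws with $v'=v$, so that $\omega\le n+R$. The difference $R-N/Q$ is a martingale stopped at a bounded time, and its second moment is at most $\mathbb EN/Q\le n$. Therefore
$$\|\omega\|_2\le n+\sqrt2\,n+\sqrt n\le(2+\sqrt2)\,n.$$
By the Cauchy–Schwarz inequality, $\mathbb E[N\omega]\le(2+2\sqrt2)n^2Q<5n^2Q$. ∎

For comparison, take $b=1$ in Theorem 1. Under its conditions on $\Sigma$ and $\mu$, every stegosystem with unreliability at most $1/32$ and $q(\mu+1)<2^{-22}n2^w$ has insecurity at least $2^{-19}\min(1,n^22^{w-h})$ on some channel of min-entropy $h$. Thus, apart from the term $\delta$, Theorem 3 is optimal up to a constant factor among all senders below this threshold, with or without private state.
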